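# Approximating geometric network design problems with rational objective function

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Fernandes and Wakabayashi showed that, under increasing constraints, rational objectives can be approximated as well as nonnegative linear ones. Their reduction destroys the triangle inequality, so it does not transfer geometric approximation schemes. We ask whether low dimension helps when only the numerator is geometric, and show that it does. Fix $k$, and take points in a metric of bounded doubling dimension with an arbitrary nonnegative profit on each pair. We give a deterministic polynomial-time approximation scheme for finding a $k$-connected spanning network of minimum length-to-profit ratio. It covers edge and vertex connectivity, both directed and undirected. With unit profits, it improves the ratio $2+\varepsilon$ of Gubbala and Raghavachari for Euclidean networks of minimum average length to $1+\varepsilon$. It also extends to sums of a fixed number of such ratios. The main step constructs, from the points alone, a family of $k$-connected networks over which every nonnegative linear function can be minimized exactly. Every $k$-connected network becomes a member after adding edges whose total length is at most an $\varepsilon$ fraction of its own.

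**Keywords** Approximation schemes · Rational objective · Network design · Doubling metrics

**Mathematics Subject Classification** 68W25 · 90C27 · 90C32

## 1 Introduction

We study the design of a network of minimum cost-to-profit ratio when the cost of a link is its length. The sites are points in a low-dimensional space, any two may be linked, and the network must be $k$-connected. Profits such as traffic or revenue need not be related to the positions of the sites, so we only assume that they are nonnegative. If all profits are 1, the objective is the average length of a link.

Megiddo [13] showed how to turn exact algorithms for linear objectives into exact algorithms for rational ones. Gubbala and Raghavachari [9] studied $k$-connected spanning subgraphs of minimum average weight. Besides results for general weights, they gave a $(2+\varepsilon)$-approximation for Euclidean vertex connectivity. Correa, Fernandes and Wakabayashi [4] then proved a general theorem: if supersets of feasible sets are feasible, an $\alpha$-approximation for nonnegative linear objectives gives an $\alpha$-approximation for nonnegative rational objectives. This improved the bounds of [9] for general weights, and gave ratio 2 for edge connectivity.

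For fixed $k$ and fixed Euclidean dimension, the linear problem has a polynomial-time approximation scheme (PTAS), due to Czumaj and Lingas [5,6]. The theorem of [4] does not carry this scheme over. It calls the linear algorithm with the weights $\max\{0,a_e-c\,b_e\}$, where $a_e$ is a length, $b_e$ is a profit, and $c$ is a guess of the optimum. These weights violate the triangle inequality even for unit profits: three collinear points at spacing $c$ get the weights $0$, $0$ and $c$. With arbitrary profits, the weights can be any numbers between zero and the lengths. We know of no earlier ratio below 2 for undirected networks with $k\ge2$, even for average length in the plane.

In this paper we show that the geometry of the numerator alone is enough. For fixed $k$ and bounded doubling dimension, the rational problem has a PTAS with arbitrary nonnegative profits. So does the problem of minimizing the sum of a fixed number of such ratios. This answers, for these network problems, a question raised at the end of [4].

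### 1.1 Organization of the paper

Section 2 defines the problem, explains why the direct approach stops at ratio 2, and states the main result. Section 3 gives the algorithm and its analysis. Section 4 treats sums of ratios and an additional covering constraint. Section 5 contains final remarks.

## 2 Preliminaries

### 2.1 The setting

Let $k\ge1$, and let $V$ be a set of $n>k$ points with a metric $a$ whose nonzero values are integers. We write $B(x,s)$ for the closed ball of radius $s$ centered at $x\in V$. The metric has *doubling constant* at most $\lambda$ if every ball is covered by $\lambda$ balls of half its radius. Distinct points of $\mathbb R^d$ fit this model, with $\lambda$ depending only on $d$. Indeed, scaling the distances and rounding them up preserves the triangle inequality and causes an arbitrarily small relative error.

Let $U$ be the set of all edges on $V$. These are unordered pairs of distinct points in the undirected case, and ordered pairs in the directed case. There are no parallel edges. Each edge $e=xy$ has length $a(e)=a(xy)$ and a nonnegative integer profit $b(e)$. Functions on edges are extended to sets by summation.

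A set $S\subseteq U$ is *feasible* if $(V,S)$ is $k$-connected. Throughout, this has one of four fixed meanings: edge or vertex connectivity of graphs, or their strong versions for digraphs. Given nonnegative integers $a_0$ and $b_0$, we seek a feasible set minimizing

$$\operatorname{ratio}(S)=\frac{a_0+a(S)}{b_0+b(S)}.$$

We assume that the denominator is positive on feasible sets.

As in [4], a function $g:2^U\to\{0,1\}$ is *increasing* if it is monotone and $g(U)=1$. We use the case $\alpha=1$ of the main theorem of [4]: if every nonnegative linear function can be minimized over $\{S:g(S)=1\}$ in polynomial time, and $g$ is increasing and polynomially computable, then so can $\operatorname{ratio}(S)$.

### 2.2 A first approach

One can compute a nearly shortest feasible set $S_0$ and return its best superset. If $S^*$ is optimal, then $S_0\cup S^*$ is one of the candidates, which gives ratio $2+\varepsilon$.

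The factor 2 is tight for this approach. Let $k=1$, and take the points $(i,0)$ and $(i,\gamma)$ for $0\le i\le m$, with $\gamma$ tiny. Give profit 1 to the $m$ diagonals from $(i,0)$ to $(i+1,\gamma)$ and profit 0 to all other edges. Let $a_0=0$ and $b_0=1$. The diagonals and the vertical edges form a tree of ratio about $m/(m+1)$. A shortest tree uses no diagonal, and all its supersets have ratio at least $2m/(m+1)$.

Nonmetric weights cannot be avoided either. Let $w$ be any integer weights with $a/\kappa\le w\le a$, and let $T$ be a feasible set minimizing $w$. Put $a_0=0$, $b_0=w(T)$ and $b=a-w$. Then $T$ has ratio 1, and every $S$ of ratio at most $1+\varepsilon$ satisfies

$$w(S)\le w(T)+\varepsilon a(S)\le w(T)+\varepsilon\kappa\, w(S).$$

The value $w(T)$ can be guessed approximately. Hence a PTAS for our problem must handle all weights within a constant factor of the distances.

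### 2.3 Main result

**Theorem 1** *Fix $k$, $\lambda$ and $\varepsilon>0$. For metrics of doubling constant at most $\lambda$ and arbitrary nonnegative profits, a feasible set whose ratio is at most $1+\varepsilon$ times the minimum can be found in deterministic polynomial time.*

We derive this from a statement that does not mention profits. Consider a circuit with one variable per edge, the constants 0 and 1, and AND and OR gates. The *scope* of a gate is the set of variables from which it can be reached. The circuit is *decomposable* [7] if the inputs of each AND gate have pairwise disjoint scopes.

**Theorem 2** *Fix $k$, $\lambda$ and $\varepsilon>0$. Given a metric $(V,a)$ of doubling constant at most $\lambda$, one can construct in polynomial time a decomposable circuit computing an increasing function $g$ such that*

*(a) every $S$ with $g(S)=1$ is feasible;*

*(b) every feasible $T$ is contained in a set $S$ with $g(S)=1$ and $a(S\setminus T)\le\varepsilon\,a(T)$.*

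*Proof of Theorem 1* For nonnegative weights, a lightest set accepted by a decomposable circuit can be found gate by gate: take the lightest choice at an OR gate, and the union at an AND gate. By [4], we can therefore minimize $\operatorname{ratio}(S)$ exactly subject to $g(S)=1$. The output is feasible by (a). Applying (b) to an optimal solution multiplies its numerator by at most $1+\varepsilon$ and does not decrease its denominator. □

Minimizing a linear function over the same family gives the following.

**Corollary 1** *Under the assumptions of Theorem 2, given any weights $0\le w\le a$, one can find in polynomial time a feasible $S$ with $w(S)\le w(T)+\varepsilon a(T)$ for all feasible $T$. In particular, for fixed $\kappa$ there is a PTAS for all weights satisfying $a/\kappa\le w\le a$.*

Geometric schemes such as [1,2,5] simplify an optimal solution by rerouting its edges, for instance through portals or net points. We cannot do this, since moving the end of an edge even slightly may destroy its profit. We only add edges of small total length and discard the edges they make redundant. The difficulty is that long edges may then enter a small ball at many different points. The potential function in Lemma 6 and the selection rule in Lemma 7 deal with this.

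Several ingredients come from earlier work. Splitting off a smallest dense ball is due to Bartal, Gottlieb and Krauthgamer [2]. Patching with powers of paths follows Czumaj and Lingas [5,6], and lankiness was introduced by Le and Than [12]. Our separator argument follows Har-Peled and Mendel [10], and Deryckere et al. [8] use such separators to bound the treewidth of packed graphs. Dynamic programming over the small cuts of a known object appears, for example, in Zenklusen's work on path TSP [16].

## 3 Approximating the length-to-profit ratio

Constants in $O(\cdot)$ depend only on $k$ and $\lambda$, and further dependence is shown by a subscript. We fix a sufficiently small rational $\delta>0$. We then fix integers $q$ and $t$ that are sufficiently large in terms of $\delta$, in this order.

We often use the packing property: in a ball of radius $cs$, a set with pairwise distances greater than $s$ has $O_c(1)$ points. Hence any subset $X$ of that ball is covered by $O_c(1)$ balls of radius $s$ centered in $X$.

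Let $\operatorname{mst}(X)$ be the length of a minimum spanning tree on $X$. Shortcutting shows that, for $X\subseteq X'$, there is a Hamiltonian path on $X$ of length at most $2\operatorname{mst}(X')$. In particular, $\operatorname{mst}(X)\le2\operatorname{mst}(X')$. If $X$ lies in a ball of radius $11s$ and $\eta>0$, then

$$\operatorname{mst}(X)\le \eta s|X|+O_\eta(s).\tag{1}$$

To see this, cover $X$ by $O_\eta(1)$ balls of radius $\eta s$ centered in $X$, connect their centers, and attach each other point to a center.

A *cut* of a graph is a partition $(L,Z,R)$ of its vertices with $L,R\neq\emptyset$. For edge connectivity we require $Z=\emptyset$. The *order* of the cut is $|Z|$ plus the number of edges from $L$ to $R$, and the cut is *weak* if its order is less than $k$. A graph with more than $k$ vertices is $k$-connected exactly when it has no weak cut. For vertex connectivity, this follows by deleting $Z$ and recalling that edge connectivity is at least vertex connectivity.

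Call a graph *solid* if it has more than $k$ vertices and is $k$-connected, or has at most $k$ vertices and is complete. Adding edges preserves this property.

**Lemma 1** *Let $G$ be solid, and let $G_0$ be a solid graph on a set $W$ of vertices of $G$.*

*(i) Replacing the edges of $G$ inside $W$ by those of $G_0$ gives a solid graph.*

*(ii) Suppose that $W\subseteq X\subseteq V(G)$ and $|W|>k$, and that every edge of $G$ with exactly one end in $X$ has that end in $W$. Then $G[X]\cup G_0$ is solid.*

*Proof* If $|W|\le k$, the operation in (i) only adds edges. So let $|W|>k$, and take a weak cut of either new graph. The set $W$ cannot meet both $L$ and $R$, since $G_0$ has no weak cut. In (i), the cut therefore has the same order in $G$. In (ii), put the vertices outside $X$ in $R$ if $W$ misses $L$, and in $L$ otherwise. In both cases we obtain a weak cut of $G$, a contradiction. □

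A *clustering* is a set $Q\subseteq V$ of *centers*, together with disjoint *blocks* $V_x\ni x$ and radii $r_x$, such that

$$V_x\subseteq B(x,r_x)\quad\text{and}\quad a(xy)>r_x/3\qquad\text{for distinct }x,y\in Q.\tag{2}$$

Each block must have either one point or more than $k$ points. In the first case that point is its only *port*. In the second, we fix any $k$ of its points as ports. Every subset $Y$ of $Q$ is again a clustering. Let $V_Y$ be the union of its blocks, and $U_Y$ the set of edges joining two different blocks of $Y$. For an edge set $F$, write $F[Y]=F\cap U_Y$.

An edge $e$ joining $V_x$ and $V_y$ has *centers* $x,y$ and *span* $\ell(e)=a(xy)$. By (2),

$$a(e)\le 7\ell(e).\tag{3}$$

A set $F\subseteq U_Q$ *completes* $Q$ if $F$, together with complete graphs on the blocks, is a solid graph on $V_Q$. Auxiliary graphs on the centers are always undirected. For a tree $J$ on $Y\subseteq Q$, let $\operatorname{link}(J)$ consist of all edges between ports of two centers that are at most $k$ steps apart in $J$.

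**Lemma 2** *The set $\operatorname{link}(J)$ completes $Y$. If $J$ has maximum degree $O(1)$, then $\ell(\operatorname{link}(J))=O(a(J))$.*

*Proof* If $|V_Y|\le k$, all blocks are single points and the graph is complete. Otherwise, delete fewer than $k$ points. Fewer than $k$ blocks disappear, and every other block keeps a port. Along any path of $J$, consecutive surviving blocks are at most $k$ steps apart, so their surviving ports are adjacent. Thus the graph is $k$-vertex-connected, and hence also $k$-edge-connected.

Each edge of $J$ lies on $O(1)$ paths of at most $k$ steps, and each such path accounts for at most $2k^2$ edges. The triangle inequality gives the bound on spans. □

A multigraph on points of $V$ is *$C$-lanky* if, for every ball of radius $s>0$, at most $C$ edges of length at least $s$ have an end in the ball. It is *$C$-packed* if the edges with both ends in any such ball have total length at most $Cs$. A $C$-lanky graph has maximum degree at most $C$. We apply both terms to subsets of $U_Q$ through their *projection*, which replaces each edge by its pair of centers.

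**Lemma 3** ([3], [12, Sect. 5]) *For every $K\subseteq V$, one can construct in polynomial time an $O(1)$-lanky graph $H$ on $K$ in which any $x,y\in K$ are joined by a path of length at most $2a(xy)$.*

In [12], the bound is stated for balls centered in $K$ and edges with exactly one end in the ball. Our form follows by covering with $O(1)$ balls of radius $s/3$ centered in $K$.

### 3.1 The algorithm

The first phase repeatedly merges the blocks in a smallest dense ball. The clusterings it records are called *pieces*.

```
SPLIT(V, a)
1  Q ← V;  V_x ← {x} and r_x ← 0 for each x in V
2  while mst(Q ∩ B(x,s)) > qs for some x in Q and s in {1,3,9,...} do
3      choose such x and s with s minimum
4      choose h in [s,2s] minimizing mst(A_h),
           where A_h = {y in Q : |a(xy) − h| ≤ δs}
5      K ← {y in Q ∩ B(x,h) : r_y ≤ s}
6      record K, with its current blocks and radii, as a piece
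7      V_x ← V_K;  r_x ← 3s;  Q ← (Q \ K) ∪ {x}
8  record Q as the last piece
```

The second phase builds a circuit $g_K$ for each piece $K$. Let $H$ be given by Lemma 3, and let $M$ be a minimum spanning tree of $H$. A nonempty set $X\subseteq K$ is *admissible* if at most $t$ edges of $M$ leave it. A completion $F$ of $K$ is *narrow* if $K$ can be split recursively into two nonempty parts, down to single centers, so that each set $X$ that occurs is admissible and at most $t$ edges of $F$ have exactly one center in $X$.

Let $X$ be admissible, and let $D\subseteq U_K$ consist of at most $t$ edges with exactly one center in $X$. A *labeling* assigns $L$, $Z$ or $R$ to every point of $V_X$, with $Z$ forbidden for edge connectivity. Its *trace* consists of the set of labels it uses and the labels of the ends of $D$ in $V_X$.

Given $W\subseteq U_X$, compute the order of a labeling as for a cut, in the graph formed by $W$ and the complete graphs on the blocks. The *type* of $W$ assigns to each trace the least order of a labeling with that trace, truncated at $k$. It assigns $k$ if there is no such labeling. A *state* is a triple $(X,D,\theta)$, where $\theta$ is a function from traces to $\{0,\dots,k\}$.

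Two states $(X_1,D_1,\theta_1)$ and $(X_2,D_2,\theta_2)$ can be *combined* if:

- $X_1$ and $X_2$ are disjoint, and $X=X_1\cup X_2$ is admissible;
- $D_1$ and $D_2$ contain the same set $E$ of edges joining $V_{X_1}$ and $V_{X_2}$;
- $D=(D_1\cup D_2)\setminus E$ has at most $t$ edges.

Suppose that $W_i$ has type $\theta_i$ for $i=1,2$. A labeling of $V_X$ is a pair of labelings, whose two traces determine its own trace and the contribution of $E$ to its order. The remaining contributions add. Hence the type $\theta$ of $W_1\cup W_2\cup E$ is determined by the two states. The result of the combination is $(X,D,\theta)$.

The circuit has a gate for each state. If $|X|=1$, the gate is the constant 1 when $\theta$ is the type of the empty set, and 0 otherwise. For larger $X$, it is the OR, over all combinations resulting in this state, of the AND of the two smaller gates and the variables in $E$. The output $g_K$ is the OR of the gates $(K,\emptyset,\theta)$ for which $\theta$ equals $k$ on every trace that uses both $L$ and $R$.

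Finally, $g$ is the AND of the circuits $g_K$ over all pieces.

### 3.2 Analysis of the running time

We first check that SPLIT makes progress and produces sparse pieces.

**Lemma 4** *The set $Q$ is always a clustering. In every iteration,*

$$x\in K,\qquad |K|>k,\qquad \operatorname{mst}(K)\ge qs/3,\qquad \operatorname{mst}(A_h)=O(\delta qs).$$

*Every piece $K$ satisfies $\operatorname{mst}(K\cap B(y,\sigma))=O(q\sigma)$ for all $y\in V$ and $\sigma>0$.*

*Proof* Every radius is zero or a power of 3. The ball $B(x,s)$ contains a center other than $x$, so (2) gives $r_x<3s$. Thus $r_x\le s$ and $x\in K$.

The centers in $B(x,s)\setminus K$ have radius at least $3s$, so they are more than $s$ apart and there are $O(1)$ of them. Therefore $qs<2\operatorname{mst}(K)+O(s)$. For large $q$ this gives $\operatorname{mst}(K)\ge qs/3$. Since $\operatorname{mst}(K)\le2s|K|$, it also gives $|K|>k$.

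The new block lies in $B(x,3s)$. Every other remaining center is outside $B(x,h)$ or has radius at least $3s$. In either case it is more than $s$ away from $x$, so (2) is preserved.

Let $\sigma\le3s$. Cover $Q\cap B(y,\sigma)$ by $O(1)$ balls centered in $Q$ whose radius $s'$ is the power of 3 in $(\sigma/27,\sigma/9]$. In each of them, the centers have a spanning tree of length at most $qs'$. This holds by the minimality of $s$ if $s'\ge1$, and trivially otherwise. Hence

$$\operatorname{mst}(Q\cap B(y,\sigma))=O(q\sigma)\qquad(\sigma\le 3s).$$

As $K\subseteq Q\cap B(x,3s)$, the last claim follows for all $\sigma$. For the last piece, the covering argument applies directly to every $\sigma$.

It remains to bound $\operatorname{mst}(A_h)$. Take a spanning tree on $Q\cap B(x,3s)$ of length $O(qs)$, and choose $h$ uniformly in $[s,2s]$. A point lies in $A_h$ with probability at most $2\delta$. So the forest induced by $A_h$ has expected length $O(\delta qs)$. A tree edge $e$ has exactly one end in $A_h$ with probability at most $2a(e)/s$, so this forest has $O(q)$ components in expectation. By (1), they can be joined at expected cost $O(\delta qs)+O_\delta(s)$. For large $q$, the first term absorbs the second. □

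**Proposition 1** *The circuit $g$ is decomposable and can be constructed in polynomial time.*

*Proof* SPLIT has fewer than $n$ iterations. Each examines polynomially many pairs $(x,s)$ and $O(n)$ different sets $A_h$.

An admissible set is determined by the edges of $M$ that leave it and by whether it contains a fixed center. So there are $n^{O(t)}$ pairs $(X,D)$, each with $O_t(1)$ possible functions $\theta$. For a single block, the order of a labeling depends only on how many points have each label, so the type can be computed in polynomial time. Combining two types takes constant time.

The scope of a gate for $X$ lies in $U_X$, and the sets $U_{X_1}$, $U_{X_2}$ and $E$ are disjoint. Once a piece $K$ is merged, all edges of $U_K$ lie inside a block. Thus different pieces also have disjoint scopes. □

### 3.3 Analysis of the approximation ratio

**Lemma 5** *If $g(S)=1$, then $S$ is feasible. If $S$ contains a narrow completion of every piece, then $g(S)=1$.*

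*Proof* By induction on $|X|$, if the gate $(X,D,\theta)$ accepts $S$, then $S$ contains a subset of $U_X$ of type $\theta$. Since $|V_K|>k$, the equality $g_K(S)=1$ implies that $S$ contains a completion of $K$.

Now consider the pieces in the order recorded. Inductively, $S$ induces a solid graph on each block of $K$. By Lemma 1(i), these graphs can replace the complete graphs on the blocks, so $S$ induces a solid graph on $V_K$. For the last piece, $V_K=V$.

Conversely, let $F\subseteq S$ be a narrow completion of $K$. For each $X$ in its recursive partition, let $D$ be the edges of $F$ with exactly one center in $X$, and let $\theta$ be the type of $F[X]$. These states combine along the partition, and all their gates accept $S$. □

We now show that a feasible set can be distributed among the pieces at small cost.

**Lemma 6** *For every feasible $T$, the pieces $K$ have completions $F_K$ with*

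$$\sum_K a(F_K\setminus T)=O(\delta)\,a(T)\qquad\text{and}\qquad\sum_K\ell(F_K)=O(a(T)),$$

*where the spans of $F_K$ are measured in $K$.*

*Proof* We follow SPLIT and maintain a completion $F$ of $Q$, starting with $F=T$. For $e\in U_Q$ with centers $y,z$, define

$$m(e)=\max\{a(e),r_y,r_z\},\qquad \phi(e)=3m(e)-r_y-r_z.$$

By (2) and (3), we have $\ell\le3m$ and $m\le7\ell$. Since $m\le\phi\le3m$,

$$\ell(e)/3\le\phi(e)\le21\ell(e).\tag{4}$$

Initially $\phi(F)=3a(T)$.

Consider one iteration. An edge of $F$ is *crossing* if exactly one of its centers is in $K$. It is then *long* if $m(e)\ge3s$, and *short* otherwise. For a long edge, line 7 leaves $m(e)$ unchanged and increases one radius by at least $2s$. So $\phi(e)$ decreases by at least $2s$. For a short edge, the center outside $K$ has radius at most $s$ and thus lies outside $B(x,h)$. It lies in $B(x,11s)$, because $\ell(e)<9s$. Put

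$$\Delta=\phi(F[K])+\phi(\text{short edges})+2s\cdot(\text{number of long edges}).$$

Let $Y_{\rm in}$ consist of the centers in $K$ of all crossing edges, together with any $k+1$ centers of $K$. Let $Y_{\rm out}$ consist of $x$ and the centers outside $K$ of all short edges.

A short edge of span at most $\delta s$ has both centers in $A_h$. Every other crossing edge contributes at least $\delta s/3$ to $\Delta$, so there are at most $3\Delta/(\delta s)$ of them. Thus $Y_{\rm in}\cup Y_{\rm out}$ lies in $B(x,11s)$ and has at most $6\Delta/(\delta s)+k+2$ points outside $A_h$. Apply (1) to those points with $\eta=\delta^2$, and use Lemma 4 for $A_h$. For large $q$, we get

$$\operatorname{mst}(Y_{\rm in})+\operatorname{mst}(Y_{\rm out})=O(\delta)(\Delta+qs).\tag{5}$$

Take Hamiltonian paths $J_{\rm in}$ and $J_{\rm out}$ on these two sets, each of length at most twice that of a minimum spanning tree. By Lemmas 1(ii) and 2,

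$$F_K=F[K]\cup\operatorname{link}(J_{\rm in})$$

completes $K$. Its projection is connected, so Lemma 4, (4) and (5) give

$$qs/3\le\operatorname{mst}(K)\le\ell(F_K)\le3\Delta+O(\delta)(\Delta+qs).$$

For small $\delta$, this implies $qs=O(\Delta)$. Consequently $\ell(F_K)=O(\Delta)$, and the right side of (5) is $O(\delta\Delta)$.

After line 7, the set $F\setminus F[K]$ completes the new clustering. In that clustering, replace the edges joining blocks of $Y_{\rm out}$ by $\operatorname{link}(J_{\rm out})$. By Lemma 1(i) the result is again a completion, and we take it as the new $F$. All short edges have been removed, and the edges added have total potential $O(\delta\Delta)$ by (4). Hence $\phi(F)$ decreases by at least $\Delta-O(\delta\Delta)\ge\Delta/2$.

The values of $\Delta$ therefore sum to at most $6a(T)$. By (3), all the edges added have total length $O(\delta)a(T)$. For the last piece we use the final $F$, whose total span is at most $3\phi(F)\le9a(T)$. □

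Next we simplify a completion within one piece.

**Lemma 7** *For every completion $F$ of a piece $K$, there is a completion $F'$ that is $O_\delta(1)$-lanky and $O_\delta(1)$-packed, with $a(F'\setminus F)=O(\delta)\ell(F)$.*

*Proof* Call an edge *standard* if it joins ports of two centers that are at most $k$ steps apart in $H$. The set of all standard edges is $O(1)$-lanky. Indeed, take one of span at least $s$ with a center in $B(x,s)$, and follow its path in $H$ from that center. The path has an edge of length at least $s/k$, and the first such edge has an end in $B(x,2s)$. By Lemma 3 and the packing property, there are $O(1)$ such edges of $H$. Each lies on $O(1)$ paths of at most $k$ steps.

Every $Y\subseteq K$ is contained in a subtree $J$ of $H$ of length at most $2\operatorname{mst}(Y)$. To *patch* $Y$ means to delete the current edges in $U_Y$ and add $\operatorname{link}(J)$. By Lemmas 1(i) and 2, this turns a completion into a completion. It adds only standard edges, of total span $O(\operatorname{mst}(Y))$.

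*Making the completion lanky.* Let $\tau$ be a large integer depending on $\delta$. Scan $F$ in nonincreasing order of span. Suppose that the current edge has span in $[s,2s)$, where $s$ is a power of 2. *Reject* it if, for one of its centers $y$, at least $\tau$ previously kept edges have a center in $B(y,4s)$. In that case call $y$ *responsible* for it. Otherwise keep it.

The kept edges are $\tau$-lanky. Suppose that $\tau+1$ of them have span at least $\sigma$ and a center in $B(x,\sigma)$. The last one scanned has a center $y$ in this ball, and its scale satisfies $2s>\sigma$. So $B(x,\sigma)\subseteq B(y,4s)$, and this edge would have been rejected.

For each scale $s$, let $N_s$ be a maximal set of centers responsible at that scale with pairwise distances greater than $s$. Assign each rejected edge of that scale to a point $z\in N_s$ within distance $s$ of a center responsible for it. If $j$ edges are assigned to $z$, their centers form a set $Y_{s,z}\subseteq B(z,3s)$ with

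$$\operatorname{mst}(Y_{s,z})\le2\delta sj+O_\delta(s),$$

by (1). Patch all these sets. Only kept and standard edges remain.

The terms $2\delta sj$ sum to at most $2\delta\ell(F)$. For each $z\in N_s$, at least $\tau$ edges of span at least $s$ have a center in $B(z,4s)$. By the packing property, each edge is counted for $O(1)$ points of $N_s$. Therefore

$$\sum_s s|N_s|\le O(1/\tau)\sum_s s\,|\{e\in F:\ell(e)\ge s\}|=O(1/\tau)\,\ell(F).$$

For large enough $\tau$, the patches add total span $O(\delta)\ell(F)$.

*Making it packed.* While the current edges with both centers in some ball $B(x,s)$ have total span $\rho>qs/\delta$, patch $K\cap B(x,s)$. By Lemma 4, this adds span $O(qs)=O(\delta\rho)$, which is at most $\rho/2$. The total span decreases by at least $\rho/2$, so the process ends and adds span $O(\delta)\ell(F)$ in all.

The final set $F'$ is $(q/\delta)$-packed. It is still lanky, since it contains only kept and standard edges. The bound on its new length follows from (3). □

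**Lemma 8** *If $t$ is large enough in terms of $\delta$, the completion $F'$ of Lemma 7 is narrow.*

*Proof* The tree $M$ is lanky because it is a subgraph of $H$. It is also $O(q)$-packed. To see this, let $Y=K\cap B(x,s)$, and let $J$ be a subtree of $H$ containing $Y$ with $a(J)\le2\operatorname{mst}(Y)$. Replacing $M[Y]$ by $J$ leaves a connected spanning subgraph of $H$. Hence $a(M[Y])\le a(J)=O(qs)$.

Let $\Gamma$ be the multigraph formed by $M$ and the projection of $F'$. It is $C$-lanky and $C$-packed for some $C=O_\delta(1)$. Write $d(X)$ for the number of its edges that leave $X\subseteq K$.

For every $x\in V$ and $s>0$, some $h\in[s,2s]$ satisfies

$$d(K\cap B(x,h))\le5C.\tag{6}$$

Indeed, at most $C$ edges of length at least $2s$ have an end in $B(x,2s)$. Any shorter edge leaving $B(x,h)$ lies in $B(x,4s)$. For uniformly random $h$, it leaves with probability at most its length divided by $s$. So the expected number of shorter edges leaving is at most $4C$.

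Put $\mu=\lambda^2+1$, and let $t\ge5C(\mu+1)$. Since $d(K)=0$, it suffices to split every $X$ with $|X|\ge2$ and $d(X)\le t$ into two nonempty parts with the same bound on $d$. If $d(X)\le t-5C$, split off one center, which has degree at most $C$.

Otherwise, let $m=d(X)>5C\mu$. For each edge leaving $X$, place a token at its end in $X$. Let $B(x,s)$ be a ball of smallest radius holding at least $m/\mu$ tokens. A point holds at most $C$ tokens, so $s>0$. The ball $B(x,2s)$ is covered by $\lambda^2$ balls of radius $s/2$, and therefore holds at most $(1-1/\mu)m$ tokens.

Choose $h$ as in (6), and split $X$ into its parts inside and outside $B(x,h)$. Each part has at most $(1-1/\mu)m$ tokens, so both are nonempty. Each is left by at most $(1-1/\mu)t+5C\le t$ edges. □

*Proof of Theorem 2* Proposition 1 gives the running time and decomposability, and Lemma 5 gives (a). For a feasible $T$, take the completions $F_K$ of Lemma 6, and apply Lemma 7 to each to get $F'_K$. Let $S=T\cup\bigcup_K F'_K$. Lemmas 8 and 5 give $g(S)=1$, and

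$$a(S\setminus T)\le\sum_K a(F_K\setminus T)+\sum_K a(F'_K\setminus F_K)=O(\delta)\,a(T).$$

The hidden constant depends only on $k$ and $\lambda$, so a suitable $\delta$ gives (b). The circuit has no negations, and (b) shows that $g(U)=1$. Thus $g$ is increasing. □

## 4 Sums of ratios

Because the circuit does not depend on the profits, it can serve several of them at once. We combine it with the standard rounding of multiobjective dynamic programs [14,15].

**Theorem 3** *Fix $k$, $\lambda$ and $p$. Each of the following problems has a deterministic PTAS.*

*(i) Given integer metrics $a^1,\dots,a^p$ on $V$, each of doubling constant at most $\lambda$, and nonnegative integer profits and constant terms, minimize*

$$\sum_{j=1}^p\frac{a_0^j+a^j(S)}{b_0^j+b^j(S)}$$

*over feasible sets $S$. All denominators are assumed positive on feasible sets.*

*(ii) In the setting of Theorem 1, given $\beta\le b(U)$, minimize $a(S)$ over feasible sets with $b(S)\ge\beta$.*

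*Proof* (i) Let $S^*$ be optimal. By trying polynomially many choices, we may assume that we know powers of two $\Lambda_j$ with $a^j(S^*)\le\Lambda_j<2a^j(S^*)$. Put $a=\sum_j a^j/\Lambda_j$.

This metric has doubling constant at most $\lambda^{p\lceil\log_2 4p\rceil}$. Indeed, an $a$-ball of radius $r$ lies in an $a^j$-ball of radius $r\Lambda_j$ for each $j$. Cover the latter by $\lambda^{\lceil\log_2 4p\rceil}$ balls of radius $r\Lambda_j/(4p)$. An intersection of one such ball for each $j$ has $a$-diameter at most $r/2$.

Apply Theorem 2 to an integer multiple of $a$. Since $a(S^*)\le p$, the circuit accepts some $S'\supseteq S^*$ with

$$a^j(S')\le(1+2p\varepsilon)\,a^j(S^*)\quad\text{and}\quad b^j(S')\ge b^j(S^*)\qquad\text{for all }j.$$

The subsets of its scope that a gate accepts are obtained from those of its inputs by two operations. One is the union of two families. The other forms all unions of one set from each of two families with disjoint scopes. At an OR gate, we first extend each input to the full scope by applying the second operation with $\{\emptyset,\{e\}\}$, for each missing edge $e$. We extend the output to $U$ in the same way. Altogether there is a polynomial number $N$ of operations.

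Perform them on shortened lists. After each operation, round the $2p$ totals $a^j(S)$ and $b^j(S)$ down to powers of $1+\varepsilon/N$, leaving zero unchanged. Keep one set for each rounded vector. The lists have polynomial size.

Adding nonnegative totals does not increase the largest relative error. By induction, the final list therefore contains an accepted set whose totals are all within a factor $(1+\varepsilon/N)^N\le e^\varepsilon$ of those of $S'$. The best listed set has value at most $e^{2\varepsilon}(1+2p\varepsilon)$ times the optimum. Rescaling $\varepsilon$ proves (i).

(ii) Apply Theorem 2 to $a$, and use the same lists. This time round only the length, and keep a set of largest profit for each rounded length. Every accepted set is then matched by a listed set with at least its profit and at most $e^\varepsilon$ times its length. By Theorem 2(b), the shortest listed set of profit at least $\beta$ is within a factor $e^\varepsilon(1+\varepsilon)$ of the optimum. □

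## 5 Final remarks

Unless P = NP, the running time in Theorem 1 cannot be polynomial in both the input size and $1/\varepsilon$. Take $k=2$, $a_0=0$, $b_0=1$, zero profits, and $n$ points of $\mathbb Z^2$ with the $\ell_1$ metric. In the undirected case, the optimum is $n$ if the induced grid graph is Hamiltonian and at least $n+1$ otherwise. Deciding which holds is NP-complete [11]. Some restriction on the metric is also needed, since the linear problem with $k=2$ has no PTAS in general metrics unless P = NP [5].

The exponent of our running time depends on $k$, $\lambda$ and $\varepsilon$, whereas the Euclidean linear problem has schemes running in nearly linear time [6]. We do not know whether arbitrary profits allow an exponent independent of $\varepsilon$. We also use that the network spans all the points, since the tree $M$ must be known in advance. It would be interesting to know whether Theorem 2 holds when only some of the points have to be connected.
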